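# DONSKER CLASSES DEFINED BY CROSSING NUMBERS

Claude

*Autonomous unpublished manuscript*

Let $\nu(\ell)$ be the number of points in which a line $\ell$ meets a Jordan curve. For every law on $\mathbb R^2$ with a bounded density, the sets enclosed by the curves with $\int\nu^q\,d\ell\le M$ are shown to form a Donsker class if and only if $q>4$. For $4<q<5$ the entropy integral of this class diverges. The sets enclosed by curves that meet each line at most $k$ times are Donsker under the condition on the density that van der Vaart gave for convex sets.

*AMS subject classifications.* 60F17, 60D05, 53C65.
*Key words and phrases.* Donsker class, bracketing number, Crofton formula, $k$-convex set, Rice formula.

## 1. A general criterion

Let $P$ be a probability measure on $\mathbb R^2$ with Lebesgue density $p$, and let $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ be the empirical process of $n$ independent observations from $P$. A class $\mathscr C$ of Borel sets is $P$-pre-Gaussian if it indexes a tight Brownian bridge. It is $P$-Donsker if in addition $\mathbb G_n$ converges weakly to this bridge in $l^\infty(\mathscr C)$. By a *domain* we mean the inside of a Jordan curve together with any Borel part of the curve.

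Beyond the Vapnik–Červonenkis classes there are two classical families of Donsker classes in the plane. One consists of the sets whose boundaries are smooth of order greater than 1 [Dudley (1974, 1984)]. The other consists of the convex sets, treated by Bolthausen (1978) on a square and by van der Vaart (1996) on the whole plane. A bound on the length of the boundary is not enough [Dudley (1982)].

Both convexity and length are expressed by counting intersections with lines. A *curve* is a continuous map of a compact interval into $\mathbb R^2$ that is one-to-one, except that its endpoints may coincide. Parametrize the lines as $\{x:\langle x,u_\theta\rangle=t\}$, where $u_\theta=(\cos\theta,\sin\theta)$ and $0\le\theta<\pi$, and let $d\mu=d\theta\,dt$. The *crossing number* $\nu_\gamma(\ell)$ is the number of points of the curve $\gamma$ on $\ell$. For a domain write $\nu_C=\nu_{\partial C}$. Let $L(\gamma)$ be the length of $\gamma$ and $V_\gamma(u)$ the total variation of $\langle\gamma,u\rangle$. The classical formulas of Banach and Crofton are

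$$\int\nu_\gamma(\theta,t)\,dt=V_\gamma(u_\theta),\qquad \int\nu_\gamma\,d\mu=2L(\gamma).\tag{1}$$

Thus a convex domain has $\nu_C\le2$ almost everywhere, whereas a bound on the length is a bound on the first moment of $\nu_C$. We determine where, between these two conditions, the central limit theorem starts to hold.

THEOREM 1.1. *Let $P$ have a bounded density. Let $\mathscr C$ be a class of domains for which the series*

$$\sum_{m=1}^\infty\mu(\nu_C\ge m)^{1/4}$$

*is bounded and convergent uniformly in $C\in\mathscr C$. Then $\mathscr C$ is $P$-Donsker.*

The series is the $L_{4,1}(\mu)$-norm of $\nu_C$. It plays the role that the $L_{2,1}$-norm of the envelope plays for monotone functions in van der Vaart (1996). No smoothness is assumed, and the domains may lie anywhere in the plane.

For classes defined by a moment the criterion is exact. Let $\phi$ be a finite function on the nonnegative integers with $\phi(0)=0<\phi(1)$, such that $\phi(m)/m^2$ is nondecreasing and $\phi(2m)\le A\phi(m)$ for some constant $A$. Set $\phi(\infty)=\infty$. For $0<M<\infty$ let $\mathscr C_{\phi,M}$ be the class of all domains with $\int\phi(\nu_C)\,d\mu\le M$.

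THEOREM 1.2. *For such $\phi$ and $M$, and every $P$ with a bounded density, the following are equivalent:*

(i) *$\mathscr C_{\phi,M}$ is $P$-Donsker;*

(ii) *$\mathscr C_{\phi,M}$ is $P$-pre-Gaussian;*

(iii) $\sum_{m\ge1}(m/\phi(m))^{1/3}<\infty$.

COROLLARY 1.3. *Let $P$ have a bounded density and let $0<q,M<\infty$. The class $\mathscr C$ of all domains with $\int\nu_C^q\,d\mu\le M$ is $P$-Donsker if and only if $q>4$. For $q<5$ its covering numbers satisfy*

$$\int_0^1\sqrt{\log N(\varepsilon,\mathscr C,L_2(P))}\,d\varepsilon=\infty.$$

For $4<q<5$ we thus obtain Donsker classes that satisfy neither the bracketing entropy condition nor the uniform entropy condition.

Some restriction on the components of the boundary is necessary. Sufficiently small discs around the observations have a union whose boundary is arbitrarily short and meets each line at most four times. A class containing all such unions violates even the law of large numbers.

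The proof of Theorem 1.1 starts from the principle of van der Vaart (1996) that a partition is useful if the square roots of the measures of its cells are summable. Here the cells are convex hulls of boundary arcs, and they vary with the set. Section 2 shows that such a series controls the empirical process, and Section 3 bounds the series by crossing numbers. Theorem 1.2 and its corollary are proved in Section 4. The last two sections give further examples.

The letter $K$ denotes a constant that may change from line to line, and $|B|$ is the area or length of a set $B$.

## 2. Partitions into arcs

A *subdivision* of a curve $\gamma$ is obtained by cutting its parameter interval at an interior point, cutting both pieces in the same way, and so on. The resulting arcs $\gamma_v$ are indexed by the finite binary words $v$. Let $|v|$ be the length of the word and $A_v$ the area of the convex hull of $\gamma_v$.

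PROPOSITION 2.1. *Let $P$ have a bounded density and let $\mathscr C$ be a class of domains of uniformly bounded diameter. Suppose that their boundaries have subdivisions such that*

$$\lim_{j\to\infty}\ \sup_{C\in\mathscr C}\ \sum_{|v|\ge j}A_v^{1/2}=0.\tag{2}$$

*Then $\mathscr C$ is $P$-Donsker.*

We stop subdividing when the hulls become small, in the manner of Birman and Solomjak (1967). We then chain along brackets whose sizes depend on the set, as in Andersen, Giné, Ossiander and Zinn (1988). For a subdivided boundary define

$$n_s=\#\{v:A_v>4^{-s}\},\qquad H_r=\sum_{s=0}^r(1+n_s).$$

LEMMA 2.2. *Fix a closed unit square $Q$ and an integer $r\ge0$. To every domain $C\subset Q$ with a subdivided boundary and $H_r<\infty$ one can assign a closed set $D_r$ with*

$$\partial C\subset D_r\subset Q,\qquad |D_r|\le12H_r4^{-r}.$$

*Writing $C_r=C\setminus D_r$, this can be done so that the domains with $H_r\le h$ produce at most $e^{Kh}$ different pairs $(C_r,D_r)$, for every $h$ and a universal $K$.*

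PROOF. Label $v$ by $e_v=\#\{0\le s\le r:A_v>4^{-s}\}$. Then $A_v\le4^{e_v-r}$ and $\sum_ve_v\le H_r$. The labels do not increase along branches, so the words with $e_v\ge1$ are the $n_r$ inner nodes of a binary tree with $n_r+1$ leaves.

Lemma A.1 provides, for every parallelogram $B$ and $\tau>0$, a family $\mathscr P(B,\tau)$ of at most $K(1+|B|/\tau)^5$ parallelograms of area at most $12\tau$. Every compact convex subset of $B$ of area at most $\tau$ lies in one of them. Starting at the root, choose for each node or leaf $w$ a parallelogram

$$B_w\in\mathscr P(B_v,4^{e_w-r}),\qquad B_w\supset\gamma_w,$$

where $v$ is the parent of $w$. For the root use $Q$ in place of $B_v$. Let $D_r$ be the intersection of $Q$ with the union of the parallelograms at the leaves. The bound on $|D_r|$ follows.

If $H_r\le h$, then there are at most $e^{Kh}$ trees and labellings. Given these, there are at most $e^{K(r+1)}\le e^{Kh}$ choices at the root. At each child of an inner node $v$ there are at most $K(1+12\cdot4^{e_v})^5\le e^{K'e_v}$ choices. Altogether this gives at most $e^{Kh}$ systems of parallelograms.

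It remains to see that the system determines $C_r$. Suppose that two boundaries $\gamma$ and $\gamma'$ give the same system. Reparametrize them so that the leaves correspond to the same parameter intervals. By convexity, the closed paths $(1-t)\gamma+t\gamma'$, $0\le t\le1$, stay in $D_r$. Hence $\gamma$ and $\gamma'$ have the same winding number around every point outside $D_r$, and the two domains agree there. $\square$

PROOF OF PROPOSITION 2.1. After rescaling, each $C$ lies in one of the squares $Q_z=z+[0,1]^2$, $z\in\frac12\mathbb Z^2$. Constants in this proof may depend on $\|p\|_\infty$. Put

$$\eta(r_0)=\sup_{C}\sum_{r\ge r_0}2^{-r}H_r=2\sup_C\sum_{s\ge0}(1+n_s)2^{-(s\vee r_0)}.$$

Separating the words with $|v|<j$ from the others gives

$$\eta(r_0)\le2^{j+1}(r_0+2)2^{-r_0}+4\sup_C\sum_{|v|\ge j}A_v^{1/2}.$$

So $\eta(r_0)$ is finite and tends to zero. In particular, for each $r$ the number of pairs $(C_r,D_r)$ in $Q_z$ is bounded uniformly in $z$.

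Fix $z$ and $r_0\ge4$, and write $\eta=\eta(r_0)$. For $n\ge4^{r_0}$ let $r_n$ be the largest $r$ with $2^r\le\sqrt n$. As $C\subset Q_z$ ranges over the domains with $H_{r+1}=h$, the functions

$$f=1_{C_{r+1}}-1_{C_r}\quad\text{and}\quad f=1_{D_r}$$

range over at most $e^{Kh}$ possibilities. They satisfy $|f|\le1$ and $Pf^2\le Kh4^{-r}$. Bernstein's inequality gives

$$\Pr\bigl(|\mathbb G_nf|>\sqrt{2xPf^2}+x/\sqrt n\bigr)\le2e^{-x}.$$

Take $x=(K+1)h$ and sum over $h\ge r\ge r_0$. Outside an event of probability at most $6e^{-r_0}$, all these functions with $r_0\le r\le r_n$ satisfy $|\mathbb G_nf|\le K2^{-r}H_{r+1}$. In that case, for all $C\subset Q_z$ in the class,

$$|\mathbb G_nC_{r_n}-\mathbb G_nC_{r_0}|+|\mathbb G_nD_{r_n}|\le K\eta.\tag{3}$$

Since $0\le1_C-1_{C_{r_n}}\le1_{D_{r_n}}$, we always have

$$|\mathbb G_nC-\mathbb G_nC_{r_n}|\le|\mathbb G_nD_{r_n}|+\sqrt nP(D_{r_n})\le|\mathbb G_nD_{r_n}|+K\eta.\tag{4}$$

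Consequently, the domains in any finite number of squares can be split into finitely many groups within which the oscillation of $\mathbb G_n$ is as small as we please, with probability as close to 1 as we please, for all large $n$.

For the distant squares let $Z_{n,z}$ be the maximum of $|\mathbb G_n|$ over the finitely many sets $C_{r_n}$ and $D_{r_n}$ belonging to $Q_z$. We have $\sum_zP(Q_z)=4$, and $\operatorname{var}\mathbb G_nC_{r_0}\le P(Q_z)$. By (3) and Chebyshev's inequality, $\Pr(Z_{n,z}>K\eta)\le1/2$ for all $z$ outside a finite set that does not depend on $n$.

Replacing one observation changes $Z_{n,z}$ by at most $n^{-1/2}$, and changes nothing unless the old or the new point lies in $Q_z$. The Efron–Stein inequality gives $\operatorname{var}Z_{n,z}\le P(Q_z)$. Thus for distant $z$ we have $\mathrm EZ_{n,z}\le K\eta$ and

$$\Pr\bigl(Z_{n,z}>(K+1)\eta\bigr)\le P(Q_z)/\eta^2.$$

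These bounds are summable. By (4), $|\mathbb G_nC|\le K\eta$ simultaneously for all domains in sufficiently distant squares, with probability arbitrarily close to 1. We place these domains in one more group.

The finite partition criterion for asymptotic tightness and the multivariate central limit theorem now give the result [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6]. $\square$

## 3. Convex hulls of arcs

The areas $A_v$ are invariant under linear maps of determinant 1. We therefore measure a rectifiable curve $\sigma$ by

$$L_*(\sigma)=\inf\{L(T\sigma):\det T=1\}.$$

With $L=L(\sigma)$ and $w=w(\sigma)=\min_{|u|=1}V_\sigma(u)$, we have

$$\sqrt{Lw/2}\le L_*(\sigma)\le2\sqrt{Lw}.\tag{5}$$

For the lower bound, let $T$ have singular values $\lambda,1/\lambda$ and corresponding right singular vectors $e_1,e_2$. Then

$$L(T\sigma)\ge\max\{\lambda V_\sigma(e_1),V_\sigma(e_2)/\lambda\}\ge\sqrt{V_\sigma(e_1)V_\sigma(e_2)},$$

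and $V_\sigma(e_1)+V_\sigma(e_2)\ge L$. For the upper bound, suppose $w>0$. Let $T_\sigma$ stretch a minimizing direction by $\lambda=\sqrt{L/w}\ge1$ and shrink the orthogonal direction by the same factor. Then $L(T_\sigma\sigma)\le\lambda w+L/\lambda=2\sqrt{Lw}$. In particular,

$$L(T_\sigma\sigma)\le3L_*(\sigma),\qquad\lambda L(T_\sigma\sigma)\le2L(\sigma).\tag{6}$$

If $w=0$, then $\sigma$ is a segment and $L_*(\sigma)=0$.

LEMMA 3.1. *Bisect a curve $\sigma$ of finite length $L$ repeatedly by arc length. There is a universal $K$ such that for every $J\ge1$,*

$$\sum_{|v|<J}A_v^{1/2}\le KJ^{3/4}L,\qquad\sum_{|v|=J}L_*(\sigma_v)\le4L^{3/4}\Bigl(\frac1J\int\nu_\sigma^2\,d\mu\Bigr)^{1/4}.$$

The first inequality rests on a square sum estimate of the kind used by Jones (1990). Its exponent is that of the Leighton–Shor matching theorem; see Talagrand (1994). The second inequality adapts the projection argument of Mattila (1990). The integral $\int\nu_\sigma^2\,d\mu$ has been studied as an energy by Steinerberger (2022).

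PROOF. For the first inequality take $L=1$ and parametrize by arc length. For a dyadic interval $I$ let $h_I$ be $1$ on its left half and $-1$ on its right half, and let $\Lambda_I(x)=\int_0^xh_I$. Expand $\sigma'=c+\sum_Ic_Ih_I$, so that $\sum_I|c_I|^2|I|\le1$.

On $I$, the difference between $\sigma$ and its linear interpolant is $\sum_{I'\subset I}c_{I'}\Lambda_{I'}$. At each point at most one term of each level is nonzero. By the Cauchy–Schwarz inequality, the uniform norm $\rho_I$ of this difference satisfies

$$\rho_I^2\le K|I|^{1/2}\sum_{I'\subset I}|c_{I'}|^2|I'|^{3/2}.$$

Interchanging the sums gives $\sum_I\rho_I^2/|I|\le K$. The arc over $I$ has diameter at most $|I|$ and lies within distance $\rho_I$ of a line, so its hull has area at most $2|I|\rho_I$. Summing over the levels below $J$, Hölder's inequality yields

$$\sum(|I|\rho_I)^{1/2}\le\Bigl(\sum\rho_I^2/|I|\Bigr)^{1/4}\Bigl(\sum|I|\Bigr)^{3/4}\le KJ^{3/4}.$$

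For the second inequality number the $2^J$ arcs consecutively. They have length $h=2^{-J}L$. Let $x_i$ be the initial point of $\sigma_i$ and $w_i=w(\sigma_i)$. Let $\bar\nu(\theta,t)$ be the average of $\nu_\sigma(\theta,\cdot)$ over $[t-2h,t+2h]$. This interval contains the projection of $\sigma_i$ if $|t-\langle x_i,u_\theta\rangle|\le h$. Hence by (1),

$$\bar\nu(\theta,t)\ge\frac1{4h}\sum_iw_i1\{|t-\langle x_i,u_\theta\rangle|\le h\}.$$

Since $|x_i-x_{i'}|\le h|i-i'|$, the set of $\theta$ with $|\langle x_i-x_{i'},u_\theta\rangle|\le h$ has measure at least $2/(1+|i-i'|)$. For these $\theta$ the two indicators overlap in length at least $h$. Therefore

$$\int\nu_\sigma^2\,d\mu\ge\int\bar\nu^2\,d\mu\ge\frac1{16h}\sum_{i,i'}\frac{2w_iw_{i'}}{1+|i-i'|}.$$

For $0\le j\le J$ split the indices into consecutive blocks of size $2^j$. The sum of $2^{-j}$ over those $j$ for which $i$ and $i'$ share a block is at most $2/(1+|i-i'|)$. So the right side is at least

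$$\frac1{16h}\sum_{j=0}^J2^{-j}\sum_{\text{blocks }b\text{ of size }2^j}\Bigl(\sum_{i\in b}w_i\Bigr)^2\ge\frac{J}{16L}\Bigl(\sum_iw_i\Bigr)^2.$$

Finally, (5) gives $\sum_iL_*(\sigma_i)\le2\sum_i\sqrt{hw_i}\le2(L\sum_iw_i)^{1/2}$. $\square$

Applied after the map $T_\sigma$, the lemma gives an estimate that can be iterated. Write $R_\sigma(k)=\int\nu_\sigma^21\{\nu_\sigma>k\}\,d\mu$.

LEMMA 3.2. *For every $J\ge1$, a rectifiable curve $\sigma$ has a subdivision to depth $J$ such that, for all $k>0$,*

$$\sum_{|v|<J}A_v^{1/2}\le KJ^{3/4}L_*(\sigma),\tag{7}$$

$$\sum_{|v|=J}L_*(\sigma_v)\le16\Bigl(\frac kJ\Bigr)^{1/4}L_*(\sigma)+8L(\sigma)^{3/4}\Bigl(\frac{R_\sigma(k)}J\Bigr)^{1/4}.\tag{8}$$

PROOF. For a segment both left sides vanish. Otherwise let $T=T_\sigma$ and bisect according to the arc length of $T\sigma$. Then (7) follows from Lemma 3.1 and (6).

The map $\ell\to T^{-1}\ell$ sends the line with coordinates $(u,t)$ to the line with coordinates $(Tu/|Tu|,\,t/|Tu|)$, because $T$ is symmetric. Its Jacobian relative to $\mu$ is $|Tu|^{-3}\ge\lambda^{-3}$. Separating the lines with at most $k$ crossings and using (1), we obtain

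$$\int\nu_{T\sigma}^2\,d\mu\le2kL(T\sigma)+\lambda^3R_\sigma(k).$$

Insert this in Lemma 3.1 and apply both parts of (6). $\square$

PROOF OF THEOREM 1.1. Let $\gamma=\partial C$, $L=L(\gamma)$ and $g_l=2^l\mu(\nu_\gamma\ge2^l)^{1/4}$ for $l\ge0$. By condensation, $\sum g_l$ is bounded and convergent uniformly in $C$. The lengths, and hence the diameters, are uniformly bounded, because

$$2L=\sum_m\mu(\nu_\gamma\ge m)\le\Bigl(\sum_m\mu(\nu_\gamma\ge m)^{1/4}\Bigr)^4.$$

Construct a subdivision in stages. At stage $i=0,1,\dots$ apply Lemma 3.2 with $J=2^i$ to every arc with $|v|=2^i-1$. Put

$$y_i=2^{3i/4}\sum_{|v|=2^i-1}L_*(\gamma_v).$$

By (7), the sum of $A_v^{1/2}$ over $2^i-1\le|v|<2^{i+1}-1$ is at most $Ky_i$.

The crossing numbers of the arcs of one generation add up to $\nu_\gamma$ almost everywhere. Hence $\sum_vR_{\gamma_v}(k)\le R_\gamma(k)$. Sum (8) over these arcs with $k=2^{i-24}$ and use Hölder's inequality to get

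$$y_{i+1}\le\tfrac12y_i+KL^{3/4}2^{i/2}R_\gamma(2^{i-24})^{1/4}.$$

Splitting the range of $\nu_\gamma$ into dyadic intervals gives

$$R_\gamma(2^{i-24})^{1/4}\le\sqrt2\sum_{l\ge(i-24)\vee0}2^{-l/2}g_l.$$

Since $y_0\le L$, the recursion yields

$$y_i\le2^{-i}L+KL^{3/4}\sum_{l\ge0}2^{-|i-l|/2}g_l.$$

Thus $\sum y_i$ converges uniformly in $C$. This is condition (2), and Proposition 2.1 applies. $\square$

## 4. Moment classes

For the necessity part of Theorem 1.2 we need many well separated curves with few crossings. We use the graphs of the random polygonal functions

$$f=\sum_{j<J}a_j\sum_{|I|=2^{-j}}\xi_I\Lambda_I$$

on $[0,1]$, where the $\xi_I$ are independent standard normal variables. The amplitudes are tied to a sequence $\beta_0\ge\beta_1\ge\cdots>0$ and a constant $B$ by

$$\beta_j\le B\beta_{2j+1}\quad(j\ge0),\qquad a_j\ge\beta_j,\quad\sum_{j\le i<J}a_i^2\le B(1+j)\beta_j^2\quad(j<J).\tag{9}$$

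By Theorem A.2, the crossing number $\nu_f$ of the graph then satisfies

$$\mathrm E\,\mu(\nu_f\ge m)\le K\beta_m^2\qquad\text{for all }m\ge K,\tag{10}$$

where $K$ depends on $B$ only. Write $\phi_i=\phi(2^i)$, so that $4\phi_i\le\phi_{i+1}\le A\phi_i$.

LEMMA 4.1. *Let $P$ have a bounded density. Suppose that (9) holds, $B\beta_0^2\le1/72$ and $\sum_i\phi_i\beta_{2^i}^2<\infty$. Then there is a random domain $C\in\mathscr C_{\phi,M}$, defined on an event $\Omega$ of probability at least $1/2$, such that for each of its possible values $C'$ and each $j<J$,*

$$\Pr\bigl(\Omega\cap\{P(C\triangle C')<c\,a_j2^{-j}\}\bigr)\le\exp(-2^{j+2}).$$

*The constant $c>0$ does not depend on $J$ or the $a_j$.*

PROOF. Let $U$ be uniform on $[1/3,2/3]$ and independent of $f$, and put $F=U+f$. Since $\mathrm E\|f\|_\infty^2\le\mathrm E\|f'\|_2^2\le1/72$, the event $\Omega_1=\{\|f\|_\infty<1/3\}$ has probability at least $7/8$. On $\Omega_1$ let $C_F$ be the part of the unit square below the graph of $F$.

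Almost every line has $\nu_{C_F}\le\nu_F+2$, and the lines meeting the square have measure 4. By (10) and the assumed convergence, $\mathrm E1_{\Omega_1}\int\phi(\nu_{C_F})\,d\mu$ is bounded independently of $J$ and the $a_j$. So there is a constant $K_0$ such that $\int\phi(\nu_{C_F})\,d\mu\le K_0$ on $\Omega_1$, apart from an event of probability at most $1/8$.

Let $E_\kappa$ be the set of $(x,y)$ such that $\int_Ip(x,t)\,dt\ge\kappa|I|$ for every interval $I$ of length at most $\kappa$ with endpoint $y$. By Lebesgue differentiation on vertical lines, $|E_\kappa|>0$ for some $\kappa>0$. By the density theorem there is a square $Q=z+s[0,1]^2$ with $s\le\min(\kappa,M/K_0)$ and $|Q\setminus E_\kappa|\le|Q|/100$.

Take $C=z+sC_F$. This dilation multiplies $\mu$ by $s$. Call $x\in[0,1]$ good if $z+s(x,F(x))\in E_\kappa$. The density of $F(x)$ is at most 3, so the measure of the set of bad $x$ has expectation at most $3/100$ on $\Omega_1$. It exceeds $1/4$ with probability less than $1/8$. Remove the two exceptional events from $\Omega_1$ to obtain $\Omega$. On $\Omega$ we have $C\in\mathscr C_{\phi,M}$.

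Let $C'$ correspond to a fixed function $G$. Then

$$P(C\triangle C')\ge\kappa s^2\int_{\text{good }x}|F-G|\,dx.$$

For $|I|=2^{-j}$ let $\pi_I$ be the fraction of $I$ on which $|F-G|\le\varepsilon a_j2^{-j}$. Condition on $U$ and on the coefficients of all other levels. The $\pi_I$ are then independent, with means at most

$$|I|^{-1}\int_I\min\{1,\varepsilon|I|/\Lambda_I(x)\}\,dx.$$

For a small universal $\varepsilon$ this is at most $e^{-10}$, whence $\mathrm Ee^{10\pi_I}\le e$. Therefore

$$\Pr\Bigl(\sum_I\pi_I\ge2^{j-1}\Bigr)\le\exp(-4\cdot2^j).$$

On the rest of $\Omega$, the inequality $|F-G|>\varepsilon a_j2^{-j}$ holds on a set of good points of measure at least $1/4$. Take $c=\kappa s^2\varepsilon/4$. $\square$

PROOF OF THEOREM 1.2. Condition (iii) is equivalent to $\sum_i(2^{4i}/\phi_i)^{1/3}<\infty$. Every $C\in\mathscr C_{\phi,M}$ satisfies $\sum_i\phi_i\mu(\nu_C\ge2^i)\le2M$. By Hölder's inequality,

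$$\sum_{i\ge l}2^i\mu(\nu_C\ge2^i)^{1/4}\le(2M)^{1/4}\Bigl(\sum_{i\ge l}(2^{4i}/\phi_i)^{1/3}\Bigr)^{3/4}.$$

Thus (iii) implies (i) by Theorem 1.1. That (i) implies (ii) is part of the definition.

Suppose that (iii) fails. By the converse of Hölder's inequality there are $t_i\ge0$ with $\sum\phi_it_i<\infty$ and $\sum2^it_i^{1/4}=\infty$. The larger numbers

$$\bar t_i=\sum_{l\ge i}3^{l-i}t_l+\sum_{l<i}(2A)^{l-i}t_l$$

have the same two properties, because $4\le\phi_{i+1}/\phi_i\le A$. They also satisfy $3\bar t_{i+1}\le\bar t_i\le2A\bar t_{i+1}$. Put $a_j^2=\beta_j^2=c_0\bar t_i$ for $2^i\le1+j<2^{i+1}$. For small $c_0>0$, Lemma 4.1 applies for every $J$, with $B=2A$. Moreover, $\sum_j\beta_j^{1/2}=\infty$.

Assume (ii). Then the Brownian motion indexed by $\mathscr C_{\phi,M}$ has a finite expected supremum $S$. Its canonical distance is $d(C,C')=P(C\triangle C')^{1/2}$. By the majorizing measure theorem [Talagrand (2014), Theorem 2.4.1], every subclass $T$ has subsets $T_j$ of cardinality at most $2^{2^j}$ with

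$$\sup_{C\in T}\sum_{j\ge0}2^{j/2}d(C,T_j)\le KS.$$

Take for $T$ the set of values of the random domain of Lemma 4.1. Since $\sum_j2^{2^j}\exp(-2^{j+2})<1/2$, some $C\in T$ has $d(C,T_j)^2\ge c\beta_j2^{-j}$ for all $j<J$. Hence $\sum_{j<J}(c\beta_j)^{1/2}\le KS$ for every $J$, a contradiction. $\square$

PROOF OF COROLLARY 1.3. The classes decrease as $q$ increases, so we may assume $q\ge2$. The first assertion is then Theorem 1.2.

For $q<5$ take $\beta_j=c_0(1+j)^{-5/2}$ with $c_0$ small. Let $a_j=\beta_j$ for $j<J-1$ and $a_{J-1}=c_0J^{-2}$. Condition (9) holds with $B=6$. Apply Lemma 4.1 with $j=J-1$. For a suitable $c'>0$, any $L_2(P)$-ball of radius $\varepsilon_J=c'J^{-1}2^{-J/2}$ contains the random domain with probability at most $\exp(-2^{J+1})$. Therefore $\log N(\varepsilon_J,\mathscr C,L_2(P))\ge2^J$. The assertion follows from $\sum_J(\varepsilon_J-\varepsilon_{J+1})2^{J/2}=\infty$. $\square$

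## 5. Sets of bounded order

Say that a curve, or the domain it bounds, has *order* at most $k$ if its crossing number is at most $k$ almost everywhere. Let $\mathscr O_k$ be the class of Borel sets that agree on every disc with some domain of order at most $k$. Then $\mathscr O_2$ contains the closed convex sets with nonempty interior. The class $\mathscr O_{2k}$ contains the $k$-convex polygons of Aichholzer et al. (2012), with any number of vertices. Vardakis and Volberg (2019) study the local regularity of curves under related conditions.

For these classes the iteration of Section 3 gains a power.

THEOREM 5.1. *Let $Q$ be the unit square with Lebesgue measure and let $k\ge2$. There are a universal $c>0$ and constants $K_k$ such that*

$$\log N_{[\,]}\bigl(\varepsilon,\mathscr O_k\cap Q,L_2(Q)\bigr)\le K_k\Bigl(\frac1\varepsilon\Bigr)^{2-c/k},\qquad0<\varepsilon\le1.$$

*If $k\ge(2m)^6+3$ for an integer $m\ge2$, then no such bound holds with an exponent smaller than $2\log m/\log(4m)$.*

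The best exponent therefore tends to 2 as $k\to\infty$. For Boolean combinations of a bounded number of convex sets the exponent is 1 [Dudley (1984)], so the theorem cannot be reduced to that case.

PROOF. First consider domains of order at most $k$ inside $Q$. By (1) their boundaries have length at most $2k$. Apply Lemma 3.2 repeatedly with $J=2^{20}k$. The last term of (8) vanishes, so the sum of the values of $L_*$ is at least halved at every stage. By (7),

$$\sum_{|v|=j}A_v^{1/2}\le K_k2^{-j/J}.$$

With $\rho=J/(J+1)$ it follows that

$$n_s\le\sum_j\min(2^j,K_k2^{s-j/J})\le K_k'2^{\rho s}.$$

Lemma 2.2 supplies at most $\exp(K_k2^{\rho r})$ brackets $[C_r,C_r\cup D_r]$, each with $|D_r|\le K_k2^{-(2-\rho)r}$. This gives the exponent $2\rho/(2-\rho)=2-4/(J+2)$.

Now let $C$ be any domain of order at most $k$, with boundary $\gamma$. Choose a convex quadrilateral $R\subset[-1,2]^2$ that contains $Q$ in its interior and whose sides each meet $\gamma$ at most $k$ times. If $\gamma\subset R$, the preceding bound applies after rescaling. Otherwise $\gamma$ meets the interior of $R$ in at most $4k$ arcs. Closing these along $\partial R$ gives Jordan curves $\gamma_i$ of order at most $k+2$, bounding domains $C_i\subset R$.

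The cycle $\gamma-\sum\gamma_i$ avoids the interior of $R$, so its winding number is constant there. Hence $1_C-\sum1_{C_i}$ is constant modulo 2 on $Q\setminus\bigcup\gamma_i$. This constant and the brackets for the $C_i$ determine $C\cap Q$ outside the union of the corresponding sets $D_r$. The upper bound follows.

For the lower bound put $b=2m$, and consider the grids of mesh $b^{-j}$ in $[0,1]$. Start with the function $w=1$ and call $[0,1]$ active. At each step split every active interval into $m$ pairs of adjacent intervals of the next grid. In every pair choose one interval to be active and multiply $w$ there by $3/2$. On the other interval multiply $w$ by $1/2$. Stop after $J$ steps, where $J$ is now arbitrary, and let $f(x)=\int_0^xw$.

The mean of $w$ over a grid interval of level $j$ is at most $(3/2)^j$. On an active interval of level $j$ we have $w\ge\frac12(3/2)^j$. On the other intervals of that level $w$ is constant.

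Take a line whose slope $a$ is not a value of $w$, and let $j\ge0$ be minimal with $(3/2)^j>2a$. The line meets the graph of $f$ at most once over each interval of level $j$. If $j>6$, two intersections at horizontal distance at least $b^{6-j}$ would give

$$\tfrac12(3/2)^{j-1}\le a\le3(3/2)^{j-6},$$

which is false. In all cases there are at most $b^6+1$ intersections. So the part of $Q$ below the graph has order at most $b^6+3$.

The last step involves $m^J$ binary choices, which affect disjoint regions of area at least $b^{-2J}$. By the Varshamov–Gilbert bound, there are at least $\exp(m^J/8)$ resulting domains whose symmetric differences have area at least $(4m)^{-J}/4$. Let $J\to\infty$. $\square$

COROLLARY 5.2. *Let $\mathbb R^2=\bigcup_j\mathscr X_j$ be a Borel partition, where $\mathscr X_j$ lies in a parallelogram of area $b_j$. If*

$$\sum_j\Bigl(b_j\sup_{\mathscr X_j}p\Bigr)^{1/2}<\infty,$$

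*then $\mathscr O_k$ is $P$-Donsker for every $k$. This holds, for instance, if $(1+|x|)^{2+\delta}p(x)$ is bounded for some $\delta>0$.*

PROOF. Let $c_j$ be the $j$th term of the series. The class $\mathscr O_k$ is affinely invariant. By Theorem 5.1 its restriction to $\mathscr X_j$ has $L_2(P)$-bracketing entropy at most $K_k(c_j/\varepsilon)^{2-c/k}$ for $\varepsilon\le c_j$, and an envelope of norm at most $c_j$. Each restriction is Donsker by Ossiander (1987). The bracketing inequality in van der Vaart [(1996), Theorem A.2] gives

$$\mathrm E^*\|\mathbb G_n\|_{\mathscr O_k\cap\mathscr X_j}\le K\int_0^{c_j}\sqrt{1+\log N_{[\,]}(\varepsilon,\mathscr O_k\cap\mathscr X_j,L_2(P))}\,d\varepsilon\le K_kc_j.$$

By Theorem 1.1 of that paper, a uniformly bounded class is Donsker if its restrictions are Donsker and these expectations have summable bounds that are free of $n$. For the last assertion use dyadic annuli. $\square$

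For a partition into equal squares this is the condition given for convex sets in Corollary 4.1 of van der Vaart (1996).

## 6. Functions with few extrema

On the real line, a uniformly bounded class of functions with a bounded number of monotone pieces is Donsker. The preceding section gives an analogue in the plane. Let $\mathscr F_k$ consist of the $C^2$ functions $f:\mathbb R^2\to(0,1]$ that vanish at infinity, have at most $k$ local extrema in the plane, and have at most $k$ local extrema on each line. Extrema need not be strict. No bound is placed on the derivatives.

COROLLARY 6.1. *Under the condition of Corollary 5.2, the class $\mathscr F_k$ is $P$-Donsker.*

PROOF. Let $t>0$ be a regular value of $f$. The set $\{f=t\}$ is a finite disjoint union of Jordan curves. Their number equals the number of bounded components of the complement. Each such component contains a local extremum, so there are at most $k$ curves. Each curve has order at most $k+1$, because two solutions of $f=t$ on a line have a local extremum between them.

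Thus $1\{f>t\}$ is a sum modulo 2 of $k$ indicators of sets in $\mathscr O_{k+1}$, some possibly empty. These sums form a Donsker class, because sums and products of bounded Donsker classes are Donsker. By Sard's theorem, $f$ is a uniform limit of averages of such indicators. Convex hulls and uniform closures also preserve the Donsker property [van der Vaart and Wellner (1996), Section 2.10]. $\square$

## APPENDIX

We prove the covering lemma used in Section 2 and the crossing estimate (10).

LEMMA A.1. *For every parallelogram $B$ and $\tau>0$ there are at most $K(1+|B|/\tau)^5$ parallelograms of area at most $12\tau$ such that each compact convex subset of $B$ of area at most $\tau$ lies in one of them. The constant $K$ is universal.*

PROOF. By affine invariance let $B=[0,1]^2$. For $\tau\ge1$ take $B$ itself. Otherwise enclose the convex set in the smallest rectangle with a side parallel to a diameter of the set. Its sides satisfy $a,b\le\sqrt2$ and $ab\le2\tau$. Round its center and its angle to grids of mesh $\tau/10$. Increase both sides by $\tau$ and round them up to multiples of $\tau$. The new rectangle contains the old one and has area at most $(a+2\tau)(b+2\tau)\le12\tau$. There are at most $K\tau^{-5}$ outcomes. $\square$

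The next proof counts collinear tuples of points on the graph. Korsky (2026) uses a moment calculation of a related kind for the collinear vertices of a random lattice path.

THEOREM A.2. *Under (9) there is a constant $K$, depending on $B$ only, such that $\mathrm E\mu(\nu_f\ge m)\le K\beta_m^2$ for all $m\ge K$.*

PROOF. Let $m'=m\wedge J$, and let $g$ be the part of the sum defining $f$ with $j<m'$. It is the linear interpolant of $f$ on the grid of mesh $2^{-m'}$. Hence $\nu_f\ge\nu_g$ almost everywhere. The function $\sqrt{1+x^2}$ has second derivative at most 1, and $g'$ is the average of $f'$ on each grid interval. By (1) and (9),

$$\mathrm E\int(\nu_f-\nu_g)\,d\mu\le\mathrm E\int_0^1(f'-g')^2\le B(1+m)\beta_m^2.$$

So $\mathrm E\mu(\nu_f-\nu_g\ge m/2)\le K\beta_m^2$.

Fix an integer $d\ge2$ with $2^d\ge B^2$. Iterating the first condition of (9) gives

$$\beta_j^2\le B^2\Bigl(\frac{1+l}{1+j}\Bigr)^d\beta_l^2,\qquad j\le l.\tag{11}$$

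Let $W(\ell)$ be the number of tuples $x_0<\dots<x_d$ of abscissas at which $\ell$ meets the graph of $g$, with all gaps larger than $4\cdot2^{-m'}$. Keeping every fifth crossing shows that $W\ge\binom{\lfloor\nu_g/5\rfloor}{d+1}$ almost everywhere. We shall prove

$$\mathrm E\int W\,d\mu\le K\sum_{j\le m}(1+j)^d\beta_j^2.\tag{12}$$

By (11) the right side is at most $Km^{d+1}\beta_m^2$. Markov's inequality then gives $\mathrm E\mu(\nu_g\ge m/2)\le K\beta_m^2$ for $m\ge K$, which proves the theorem.

*The Rice formula.* Fix nondyadic points $x_0<\dots<x_d$ with gaps as above. List the $d$ intervals between them in order of decreasing length as $G_1,\dots,G_d$. Define $j_1\le\dots\le j_d\le m'-2$ by $2^{-j_r-1}<|G_r|\le2^{-j_r}$. Write $\langle\psi\rangle_r$ for the average of a function $\psi$ over $G_r$. Let $S_r=\langle g'\rangle_r$ and $Y=(S_2-S_1,\dots,S_d-S_1)$.

The vector $(g(x_0),\dots,g(x_d))$ is nondegenerate Gaussian, since its coordinates involve disjoint sets of grid values. Denote its density by $p_x$. Apply the Rice formula [Azaïs and Wschebor (2009), Theorem 6.2] on each product of open grid intervals. For the line $y=ax+b$ it gives

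$$\mathrm EW=\int\mathrm E\Bigl[\prod_i|g'(x_i)-a|\Bigm|g(x_i)=ax_i+b\ \ \forall i\Bigr]\,p_x\bigl((ax_i+b)_i\bigr)\,dx,$$

the integral being over the tuples just described. We have $d\mu\le da\,db$. The linear map from $(g(x_i))_i$ to $(g(x_0),S_1,Y)$ has determinant $\pm1/\prod|G_r|$. Integration over $b$ and $a$ therefore yields

$$\mathrm E\int W\,d\mu\le\int\mathrm E\Bigl[\prod_i|g'(x_i)-S_1|\Bigm|Y=0\Bigr]\frac{p_Y(0)}{\prod_r|G_r|}\,dx,\tag{13}$$

where $p_Y$ is the density of $Y$.

*The density.* For $2\le r\le d$ let $s_r$ be the conditional standard deviation of $S_r-S_1$ given the preceding coordinates of $Y$. Then $p_Y(0)\le\prod s_r^{-1}$. We claim that

$$s_r\ge K^{-1}\beta_{j_{r-1}}\sqrt{\Delta_r},\qquad\Delta_r=1+\min(j_r-j_{r-1},\,j_{r-1}).\tag{14}$$

The number $s_r$ is the standard deviation of a combination $\sum_{i\le r}c_iS_i$ with $c_r=1$ and $\sum c_i=0$. Let $\psi$ be a constant plus $\sum\psi_Ih_I$, where the intervals $I$ have levels $j(I)<m'$. Since $a_j\ge\beta_j$, the Cauchy–Schwarz inequality gives

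$$\Bigl|\sum_{i\le r}c_i\langle\psi\rangle_i\Bigr|\le s_r\Bigl(\sum_I\psi_I^2/\beta_{j(I)}^2\Bigr)^{1/2}.\tag{15}$$

Write $j=j_{r-1}$ and $\Delta=\Delta_r$. For $i<r$, first take for $\psi$ the indicator of a dyadic interval of level $j_i+2$ inside $G_i$. Its average is at least $1/4$ over $G_i$ and zero over the other gaps. It has one nonzero coefficient at each level $l\le j_i+1$, of size $2^{l-j_i-2}$. Hence (15) and (9) give $|c_i|\le Ks_r/\beta_j$.

Next take $\psi=\sum_{l=j}^{j+\Delta-1}1_{U_l}$, where $U_l$ is the union of the at most two dyadic intervals of level $l$ that meet $G_r$. Then $\langle\psi\rangle_r=\Delta$. Also $\int\psi\le4\cdot2^{-j}$, so $\langle\psi\rangle_i\le8$ for $i<r$. At level $l$ at most two coefficients are nonzero, and they are bounded by $4\min(1,2^{l-j})$. They vanish for $l\ge j+\Delta-1$, and $j+\Delta-1\le2j$. Now (15) gives

$$\Delta-8\sum_{i<r}|c_i|\le Ks_r\sqrt\Delta/\beta_j.$$

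Together with the bound on the $c_i$ this proves (14).

*The conditional expectation.* Put $\tau_j=\beta_j\sqrt{1+j}$. Let $\kappa_r\le j_r$ be the level of the smallest dyadic interval containing $G_r$. The Haar functions of lower level are constant on $G_r$. So if $x$ is an endpoint of $G_r$, then $g'(x)-S_r$ has standard deviation at most $K\tau_{\kappa_r}$, by (9).

Given $Y=0$ all the $S_r$ coincide, and this conditioning keeps the variables centered and does not increase their variances. Assign each $x_i$ to the adjacent gap on the side of $G_d$. This uses $G_d$ twice and every other gap once. By Hölder's inequality, the conditional expectation in (13) is at most $K\tau_{\kappa_d}\prod_r\tau_{\kappa_r}$.

Hold the gap lengths fixed and vary $x_0$. If $\kappa_r=j_r-l$, then $G_r$ contains a multiple of $2^{-(j_r-l+1)}$. This happens on a set of $x_0$ of measure at most $2^{1-l}$. By (11) we then have $\tau_{\kappa_r}\le B(1+l)^{d/2}\tau_{j_r}$. Another application of Hölder's inequality gives

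$$\int\tau_{\kappa_d}\prod_{r=1}^d\tau_{\kappa_r}\,dx_0\le K\tau_{j_d}^2\prod_{r=2}^d\tau_{j_{r-1}}.$$

*Summation.* There are $d!$ orderings of the gaps, and the integral of $1/|G_r|$ over a dyadic range of lengths is $\log2$. By (14) and the last display, the right side of (13) is at most

$$K\sum_{j_1\le\dots\le j_d\le m}\tau_{j_d}^2\prod_{r=2}^d\Bigl(\frac{1+j_{r-1}}{\Delta_r}\Bigr)^{1/2}\le K\sum_{j_1\le\dots\le j_d\le m}\tau_{j_d}^2\prod_{r=2}^d\Bigl(\frac{1+j_d}{1+j_r-j_{r-1}}\Bigr)^{1/2}.$$

For fixed $j_d=j$, summation over each of the $d-1$ differences contributes a factor of at most $2(1+j)$. This proves (12). $\square$
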